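\documentclass[a4paper,conference]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Rate}{\mathsf{R}}
\newcommand{\Rlin}{\mathsf{R}_{\mathrm{lin}}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}
\title{Nearly Tight Rate Bounds on Binary Locally Repairable Codes of Given Local Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Locally repairable codes let a storage system rebuild several lost symbols from a few surviving ones. Over the binary field, however, the known bounds on their rate can be far from the known constructions. Here, we consider long binary codes of relative distance $(1-\eps)/2$, with $\eps\le 1/8$, in which every symbol lies in a local code of dimension at most $\ell$ and minimum distance at least $\delta$. The local codes may overlap, have any length, and contain repeated symbols. We prove that the optimal rate of linear codes is $\min\{\eps^2,\ell\eps^{1+1/\ell}/\delta\}$, up to a factor $O(\log(1/\eps))$ in either direction, uniformly in $\ell$ and $\delta$. For nonlinear codes the same holds for each fixed $\ell$, and it holds uniformly up to a factor $\eps^{-o(1)}$. For fixed $\ell\ge2$ and $\delta\ge1/\eps$, this rate is separated by powers of $\eps$ both from the shortening bounds and from what disjoint repair sets allow. Our main tool is a correlation inequality for positive semidefinite kernels on a repair set.
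\end{abstract}

\section{Introduction}

A distributed storage system has to replace failed nodes continually, and each replacement should involve few of the surviving nodes. Locally repairable codes (LRCs) \cite{gopalan12,prakash12} achieve this by placing every symbol in a local code that corrects $\delta-1$ erasures on its own. Over large fields, the price of this property is described by Singleton-type bounds. Over a fixed alphabet, Cadambe and Mazumdar \cite{cadambe15} obtained a stronger bound by shortening. It was refined in \cite{agarwal18,roth22}, and linear programming bounds for finite lengths continue to be improved \cite{li26,kang26}. These works measure a local code by its length. Grezet \emph{et al.}\ \cite{grezet18} observed that, for binary codes with $\delta>2$, the number of contacted nodes is governed instead by the dimension $\ell$ of the local code. They derived tradeoffs between $\ell$, $\delta$ and the global distance for codes without replication. The notion was named dimension-locality in \cite{grezet19}, where replication is allowed and shortening is combined with residual codes.

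In this paper, we determine the tradeoff between the rate, the local parameters $(\ell,\delta)$ and the global distance of long binary linear codes, up to logarithmic factors. We write the relative distance as $(1-\eps)/2$ and assume $0<\eps\le1/8$. Without locality, the optimal rate lies between the Gilbert--Varshamov (GV) bound $\Omega(\eps^2)$ and the bound $O(\eps^2\log(1/\eps))$ of McEliece \emph{et al.}\ \cite{mrrw77}, whose order is unchanged by the recent improvement in \cite{alrabiah26}. One logarithmic gap is therefore inherited from classical coding theory.

Our main result, Theorem~\ref{thm:main}, states that the optimal rate of linear codes is within a factor $O(\log(1/\eps))$ of
\begin{equation}\label{eq:B}
B=\min\Big\{\eps^2,\ \frac{\ell\,\eps^{1+1/\ell}}{\delta}\Big\},
\end{equation}
for all $\ell$ and $\delta$. Nonlinear codes obey the same upper bound for each fixed $\ell$, and they never exceed $B$ by more than a factor $\eps^{-o(1)}$ as $\eps\to0$. The new feature is the exponent $1+1/\ell$. The bound of \cite{grezet19} cannot go below the order $\min\{\eps^2,\ell\eps/\delta\}$, whichever bound on ordinary codes is substituted into it. We instead prove a correlation inequality inside each repair set and add up these inequalities in a way that is insensitive to how the repair sets intersect. The result is the closed-form bound of Theorem~\ref{thm:converse}.

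The exponent matters only when $\delta>2^\ell$, a range in which binary linear local codes must contain repeated symbols. For $\delta\le2^\ell$, our result says that the shortening bounds are already correct up to logarithmic factors.

Section~\ref{sec:tradeoff} also contains two consequences for fixed $\ell\ge2$. A code at the GV rate can tolerate about $\eps^{-1+1/\ell}$ local erasures, and, up to a logarithmic factor, no more. Furthermore, again up to a logarithmic factor, the optimal rate grows in proportion to the average number of repair sets through a symbol until it reaches \eqref{eq:B}.

The usual GV-type constructions of LRCs \cite{cadambe15,tamo16,barg17} have disjoint repair sets. They suffice when $\ell\ge4\log(1/\eps)$, and Proposition~\ref{prop:large} is a version of that argument. For smaller $\ell$, we use a small replicated layer that is shared by all repair sets, together with a large layer of sums of $\ell$ of its symbols. Reducing bias by taking sums is a classical idea \cite{naor93}. Using Ta-Shma's derandomization of it \cite{tashma17}, we also obtain, for fixed $\ell$ and $\alpha>0$, codes of rate $\Omega(\eps^\alpha B)$ that can be constructed in polynomial time.

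\section{Preliminaries of LRCs and Kernels}

A code is a nonempty set $C\subseteq\F_2^n$, not necessarily linear. We write $k=\log|C|$ for its dimension and $d$ for its minimum distance, and $\log$ has base $2$. For $R\subseteq[n]$, the restriction of $C$ to $R$ is $C|R$, and its minimum distance is $d_R$. We set $d_R=\infty$ if $C|R$ has only one word. The parameters $\ell$ and $\delta$ are positive integers. Throughout,
\[
0<\eps\le1/8\quad\text{and}\quad L=\log(1/\eps).
\]

\subsection{Locality and rates}

\begin{definition}[See \cite{grezet18,grezet19}]
A set $R\subseteq[n]$ is an \emph{$(\ell,\delta)$-repair set} if $C|R$ has at most $2^\ell$ words and $d_R\ge\delta$. The code $C$ has \emph{dimension-locality $(\ell,\delta)$} if such sets cover $[n]$.
\end{definition}

If $C$ is linear, any $\delta-1$ erasures in a repair set can be repaired together by reading at most $\ell$ of its other symbols.

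\begin{definition}
An \emph{$(\ell,\delta,\eps)$-code} is a code with dimension-locality $(\ell,\delta)$ and $d\ge(1-\eps)n/2$. We denote by $\Rate(\ell,\delta,\eps)$ the upper limit, as $n\to\infty$, of the largest rate $k/n$ of such a code, and by $\Rlin(\ell,\delta,\eps)$ the same quantity for linear codes. The code has \emph{overlap at most $\Delta$} if $[n]$ is covered by $(\ell,\delta)$-repair sets of total size at most $\Delta n$.
\end{definition}

Overlap $\Delta=1$ means that the repair sets can be chosen disjoint. In our constructions, a linear code is given by the columns $g_1,\dots,g_n\in\F_2^k$ of a generator matrix. The \emph{sign sum} of $x\in\F_2^k$ is $\sum_i(-1)^{x\cdot g_i}$. If it is at most $\eps n$ for every $x\ne0$, then the code has dimension $k$ and $d\ge(1-\eps)n/2$. We will use Hoeffding's inequality: a sum of $N$ independent $\pm1$ variables exceeds its mean by $y\ge0$ or more with probability at most $e^{-y^2/(2N)}$.

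\subsection{Fundamentals on positive kernels}

A \emph{kernel} on $C$ is a symmetric function $K:C\times C\to\mathbb{R}$. We write $K\succeq K'$ if the matrix $K-K'$ is positive semidefinite. Products and powers of kernels are taken \emph{entrywise}, a number stands for a constant kernel, and $I$ is the identity matrix. The mean of a kernel is
\[
\av K=|C|^{-2}\sum_{x,y\in C}K(x,y).
\]
If $K,K'\succeq0$, then $\av K\ge0$, and $KK'\succeq0$ by the Schur product theorem. For $i\in[n]$ and $R\subseteq[n]$, define
\[
\sigma_i(x,y)=(-1)^{x_i+y_i},\quad b_R=\sum_{i\in R}\sigma_i,\quad b=b_{[n]}.
\]
We have $\sigma_i\succeq0$, so every polynomial in the $\sigma_i$ with nonnegative coefficients has a nonnegative mean. This is the positivity behind Delsarte's method \cite{delsarte73}. Finally, $b(x,x)=n$, and $d\ge(1-\eps)n/2$ holds exactly when
\begin{equation}\label{eq:offdiag}
b(x,y)\le\eps n\quad\text{for all }x\ne y\text{ in }C.
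\end{equation}

\section{Kernel structure of repair sets}\label{sec:local}

This section concerns a single repair set. We first show that a few random reads have some chance of telling all the local codewords apart, in a spectral sense. We then turn this into a correlation inequality for every symbol of the repair set.

\subsection{Random partitions of a local code}

The proof of the next lemma repeatedly passes to a part of at most half the size. Related halving arguments are used in population recovery \cite{wigderson16,lovett15}. For our purpose it is essential that the exponent of $p$ is exactly $\ell$.

\begin{lemma}\label{lem:partition}
Let $|D|\le2^\ell$ and $0<p\le1$. Let $\Pi_1,\dots,\Pi_\ell$ be independent copies of a random partition of $D$ that separates any two given distinct elements with probability at least $p$. Let $G(x,y)$ be the probability that no $\Pi_j$ separates $x$ from $y$. Then,
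\begin{enumerate}
\item $2^{-\ell(\ell+5)/2}p^\ell I\preceq G\preceq2^\ell I$.
\item If $D$ is a binary vector space and the partition always consists of the cosets of a subspace, then $G\succeq p^\ell I$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $A\subseteq D$ and $f:A\to\mathbb{R}$, put
\[
\varphi_m(A,f)=\E\sum_{K}\Big(\sum_{x\in K}f(x)\Big)^2,
\]
where $K$ runs over the blocks into which $m$ independent copies of the partition jointly cut $A$. The quadratic form of $G$ is $\varphi_\ell(D,\cdot)$. In particular $G\succeq0$, and $G\preceq2^\ell I$ because $G$ has trace $|D|$.

Let $\gamma_0=1$ and $\gamma_m=2^{-m-2}p\gamma_{m-1}$, so that $\gamma_\ell=2^{-\ell(\ell+5)/2}p^\ell$. We prove by induction that
\[
\varphi_m(A,f)\ge\gamma_m\|f\|^2\quad\text{whenever }|A|\le2^m.
\]
The case $m=0$ is clear. For $m\ge1$, write $\varphi=\varphi_m(A,f)$. Call $x\in A$ \emph{small} if the first partition, restricted to $A$, puts $x$ in a block of size at most $2^{m-1}$. At most one block is larger than that, so one of any two separated elements is small. Hence all elements of $A$, except possibly one element $x_0$, are small with probability at least $p/2$. Let $S=\sum_{x\ne x_0}f(x)^2$. Conditioning on the first partition and applying the induction hypothesis to its blocks of size at most $2^{m-1}$, we get
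\[
\varphi\ge\tfrac12\,p\gamma_{m-1}S.
\]
In every outcome, $f(x_0)$ is the sum of $f$ over the final block of $x_0$, minus at most $2^m-1$ other values of $f$. The Cauchy--Schwarz inequality, followed by taking expectations, gives $f(x_0)^2\le2^m(\varphi+S)$. Therefore,
\[
\|f\|^2\le2^m\varphi+(2^m+1)S\le\frac{3\cdot2^m+2}{p\gamma_{m-1}}\,\varphi\le\frac{\varphi}{\gamma_m}.
\]
This proves 1).

For 2), we show that $\varphi_m(A,f)\ge p^m\|f\|^2$ for affine subspaces $A$ with $|A|\le2^m$. This is clear if $|A|=1$. Otherwise, with probability at least $p$, the first partition cuts $A$ into affine subspaces that all have size at most $2^{m-1}$. The claim follows by induction.
\end{proof}

\subsection{A correlation inequality}

Let $\kappa=2$ if $C$ is linear and $\kappa=2^{(\ell+7)/2}$ otherwise, and define
\begin{equation}\label{eq:tau}
\tau=\min\big\{\kappa(4\eps)^{1/\ell},\ 1/2\big\}.
\end{equation}

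\begin{proposition}\label{prop:local}
Let $R$ be an $(\ell,\delta)$-repair set of $C$ and let $i\in R$. Let $a\ge|R|$ be a real number and $h\ge4\tau a/\delta$ an integer. Then,
\[
(\sigma_i-4\eps)(a+b_R)^{\ell h}\succeq0.
\]
\end{proposition}

\begin{proof}
The kernel depends only on the restrictions of its arguments to $R$, so it suffices to prove the claim on $D=C|R$. A \emph{read} reveals at most one coordinate. It reveals each $e\in R$ with probability $2/(a+|R|)$, and nothing with the remaining probability. The probability that two words agree on a read is
\[
\frac{a-|R|}{a+|R|}+\frac{2}{a+|R|}\sum_{e\in R}\frac{1+\sigma_e}{2}=\frac{a+b_R}{a+|R|}.
\]
Partition $D$ according to the results of $h$ independent reads. If $C$ is linear, the blocks are the cosets of a subspace. One read separates two distinct words with probability at least $\delta/a$. Thus Lemma~\ref{lem:partition} applies with
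\[
p=1-e^{-4\tau}\quad\text{and}\quad G=\Big(\frac{a+b_R}{a+|R|}\Big)^{\ell h}.
\]
Let $\lambda_-$ and $\lambda_+$ be the least and the largest eigenvalue of $G$. Multiplication by $\sigma_i$ preserves the order $\succeq$ and fixes $I$, so
\[
\sigma_iG\succeq\lambda_-I\succeq(\lambda_-/\lambda_+)\,G.
\]
It remains to check that $\lambda_-/\lambda_+\ge4\eps$.

If $\tau<1/2$, then $p\ge\tau=\kappa(4\eps)^{1/\ell}$, and Lemma~\ref{lem:partition} gives $\lambda_-/\lambda_+\ge(p/\kappa)^\ell\ge4\eps$.

If $\tau=1/2$, then the off-diagonal entries of $G$ lie in $[0,e^{-2\ell}]$. In each row they add up to at most $(2/e^2)^\ell<1/3$. The diagonal entries equal $1$, so all eigenvalues lie in $[2/3,4/3]$. Hence $\lambda_-/\lambda_+\ge1/2\ge4\eps$.
\end{proof}

\section{Improving the shortening bounds for large $\delta$}\label{sec:converse}

We now pass from one repair set to the whole code. As in the linear programming bound \cite{mrrw77,navon05}, we look for a nonnegative weight on pairs of codewords under which $b$ has a larger mean than \eqref{eq:offdiag} permits. We take a power of $a+b$. This weight does not refer to the repair sets, so it can be expanded around each of them in turn, however they intersect.

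\begin{lemma}\label{lem:global}
Let $C$ be a binary code with $d\ge(1-\eps)n/2$. Let $a=16\eps n$ and let $j\ge1$ be an integer. Suppose that for at least $3n/4$ coordinates $i$ there is a set $R\subseteq[n]$ with
\begin{equation}\label{eq:hyp}
(\sigma_i-4\eps)(a+b_R)^j\succeq0.
\end{equation}
Then, $k\le(2j+3)L$.
\end{lemma}

\begin{proof}
Put $u=\eps n$, $s=2j+2$ and $Q=(a+b)^s$. All terms of the binomial expansion of $Q$ have nonnegative means, so $\av Q\ge a^s$. Assume for a contradiction that $k>(s+1)L$. Then the diagonal makes up a fraction $1/|C|<\eps^{s+1}$ of $C\times C$.

We first bound the moments of $b$. Since $s$ is even, we have $y^s(y+u)\le2u^{s+1}$ for every real $y\le u$. Using $\av{b^{s+1}}\ge0$ and \eqref{eq:offdiag}, we obtain
\[
u\av{b^s}\le\av{b^s(b+u)}\le2u^{s+1}+2\eps^{s+1}n^{s+1}=4u^{s+1}.
\]
By H\"older's inequality,
\begin{equation}\label{eq:moments}
\av{b^m}\le\av{b^s}^{m/s}\le4u^m\quad\text{for }0\le m\le s.
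\end{equation}

Next, let $i$ and $R$ satisfy \eqref{eq:hyp}, and put $T=[n]\setminus R$. Write
\[
Q=\sum_{m=0}^s\binom sm(a+b_R)^mb_T^{\,s-m}=Q_0+Q_1,
\]
where $Q_0$ consists of the terms with $m<j$. Every monomial in the expansion of $(a+b_R+b_T)^s$ has a nonnegative mean, and those that occur in $Q_0$ have degree less than $j$ in $a$. Since $j<s/2$, $a=16u$ and $s\ge4$, inequality \eqref{eq:moments} gives
\begin{align*}
\av{Q_0}&\le\sum_{m<j}\binom sm a^m\av{b^{s-m}}\le4\cdot2^s(au)^{s/2}\\
&=4\cdot2^{-s}a^s\le\av Q/4.
\end{align*}
Each term of $(\sigma_i-4\eps)Q_1$ is the product of the kernel in \eqref{eq:hyp} with a positive semidefinite kernel. Also $\sigma_iQ_0\succeq0$. Hence,
\[
\av{\sigma_iQ}\ge\av{\sigma_iQ_1}\ge4\eps\av{Q_1}\ge3\eps\av Q.
\]
For all other coordinates, we still have $\av{\sigma_iQ}\ge0$. Summing over $i$ yields
\begin{equation}\label{eq:lower}
\av{bQ}\ge\tfrac94\,u\av Q.
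\end{equation}

On the other hand, the entries of $Q$ are nonnegative because $s$ is even. By \eqref{eq:offdiag} and the inequality $\eps(a+n)\le a$, we have
\[
\av{bQ}\le u\av Q+\eps^{s+1}n(a+n)^s\le u\av Q+ua^s\le2u\av Q.
\]
This contradicts \eqref{eq:lower}.
\end{proof}

Combining this lemma with the local inequality gives our upper bound. It is explicit, and it only needs most of the symbols to have locality.

\begin{theorem}\label{thm:converse}
Let $C$ be a binary code of length $n\ge4^\ell\delta/\eps$ with $d\ge(1-\eps)n/2$, where $0<\eps\le1/8$. Suppose that at least $3n/4$ of its symbols lie in $(\ell,\delta)$-repair sets. Then, with $\tau$ as in \eqref{eq:tau},
\[
k\le\Big(\frac{128\,\ell\,\tau\eps n}{\delta}+2\ell+3\Big)\log\frac1\eps.
\]
\end{theorem}

\begin{proof}
Let $i$ lie in a repair set. For each pair of distinct local codewords, choose $\delta$ coordinates of that set in which they differ. The chosen coordinates, together with $i$, form an $(\ell,\delta)$-repair set $R$ with
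\[
|R|\le4^\ell\delta\le16\eps n=a.
\]
Proposition~\ref{prop:local} applies with $h=\lceil64\tau\eps n/\delta\rceil$. The bound now follows from Lemma~\ref{lem:global} with $j=\ell h$.
\end{proof}

\section{Codes approaching the bound}\label{sec:codes}

Our codes have two layers. The first consists of $m$ columns, called \emph{hubs}, each repeated at least $\delta$ times. The second consists of columns called \emph{leaves}, each of which is a sum of $\ell$ hubs and is repeated $w$ times. The copies of a hub form a repair set. So do the copies of a leaf together with $\delta$ copies of each of its hubs. Indeed, these columns have rank at most $\ell$, and a codeword that is nonzero on them is nonzero on one of the hubs. Thus every such code has dimension-locality $(\ell,\delta)$.

The exponent $1+1/\ell$ can be read off from this structure. To keep the average sign of the hubs below $\theta$, we use about $k/\theta^2$ of them. Their copies then add about $\delta k/\theta$ to the sign sum, which has to stay below $\eps n$. The leaves have average sign about $\theta^\ell$, so we can take $\theta\approx\eps^{1/\ell}$.

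\subsection{Random codes}

\begin{theorem}\label{thm:random}
Let $w\ge1$ be an integer, let $0<\eta<1/2$, and let
\[
0<\rho<\frac1{2\ln2}\min\Big\{\frac{(1-2\eta)^2\eps^2}{w},\ \frac{(\eta\eps)^{1+1/\ell}}{\delta}\Big\}.
\]
For all large $n$, there is a linear $(\ell,\delta,\eps)$-code of length $n$ and dimension $k=\lfloor\rho n\rfloor$ with overlap at most $1+\ell\delta/w$.
\end{theorem}

\begin{proof}
Let $\theta=(\eta\eps)^{1/\ell}$ and $m=\lfloor\eta\eps n/(\delta\theta)\rfloor$. Since $\theta\ge\eta\eps$, we have $\delta m\le n$. Choose the hubs $g_1,\dots,g_m\in\F_2^k$ independently and uniformly, and put
\[
\beta(x)=\frac1m\sum_{j=1}^m(-1)^{x\cdot g_j}.
\]
For $x\ne0$, the probability that $|\beta(x)|>\theta$ is at most $2e^{-m\theta^2/2}$. This is $o(2^{-k})$, because $m\theta^2\ge(\eta\eps)^{1+1/\ell}n/\delta-1$. We may thus fix hubs with $|\beta(x)|\le\theta$ for all $x\ne0$.

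Now choose $N=\lfloor(n-\delta m)/w\rfloor$ independent leaves, each the sum of $\ell$ independent and uniformly chosen hubs. Take $\delta$ copies of each hub and $w$ copies of each leaf, and add fewer than $w$ further copies of $g_1$ to reach length $n$. Let $x\ne0$. The copies of the hubs contribute at most $\eta\eps n+w$ to its sign sum. The signs of the $N$ leaves are independent and have mean $\beta(x)^\ell\le\eta\eps$. Since $wN\le n$, the sign sum exceeds $\eps n$ with probability at most
\[
\exp\Big(-\frac{((1-2\eta)\eps n-w)^2}{2wn}\Big)=o(2^{-k}).
\]
A union bound over $x$ gives the code. The repair sets described above have total size at most $n+\ell\delta N$.
\end{proof}

When $\ell$ is large, a further factor $\ell$ is gained by using random local codes on disjoint repair sets, in the manner of \cite{tamo16,barg17}.

\begin{proposition}\label{prop:large}
If $\ell\ge4L$, then
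\[
\Rlin(\ell,\delta,\eps)\ge\tfrac1{32}\min\{\eps^2,\ \ell\eps/\delta\}.
\]
\end{proposition}

\begin{proof}
Let $m=\max\{4\delta,\lceil\ell/\eps\rceil\}$ and $t=\ell/(4m)$. Note that $\ell\ge12$, $m\ge8\ell$ and $t\le\eps/4$. Choose $m$ independent uniform columns in $\F_2^\ell$, let $S(x)$ be the sign sum of $x\in\F_2^\ell$, and put $Z=2^{-\ell}\sum_xe^{tS(x)}$. The mean of $S$ over $x$ is nonnegative, so $Z\ge1$ by Jensen's inequality. Moreover,
\[
\E Z\le2^{-\ell}e^{\ell/4}+e^{t^2m/2}\le\frac{\eps\ell}{32}+e^{\eps\ell/32}\le e^{\eps\ell/16},
\]
where we used $2^{-\ell}e^{\ell/4}\le2^{-\ell/2}\le\eps^2$. By Markov's inequality for $Z-1$, we have
\[
Z\le2e^{\eps\ell/16}-1\le e^{\eps\ell/8}
\]
with probability at least $1/2$. The probability that $S(x)>m/2$ for some $x\ne0$ is at most $2^\ell e^{-m/8}<1/2$. We can therefore fix a local code of distance at least $m/4\ge\delta$ with $Z\le e^{\eps\ell/8}$.

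Compose a uniformly random linear map $\F_2^k\to(\F_2^\ell)^N$ with this local code in each of the $N$ blocks. By Markov's inequality, the sign sum of a given nonzero message exceeds $\eps mN$ with probability at most $Z^Ne^{-t\eps mN}\le e^{-\eps\ell N/8}$. A union bound allows $k=\lfloor\eps\ell N/8\rfloor$. The rate tends to $\eps\ell/(8m)$, and $m\le\max\{4\delta,2\ell/\eps\}$.
\end{proof}

\subsection{Explicit codes}

The next lemma is a form of Ta-Shma's wide replacement walk \cite{tashma17}. It is not new, but we include a proof because the analysis is short when constants are not optimized.

\begin{lemma}[See \cite{tashma17}]\label{lem:walk}
For every $\alpha>0$ there are an integer $q$ and a number $0<\mu<1$ with $q\le\mu^{-2-\alpha}$ such that the following holds. For all large $k$, one can construct in time polynomial in $k$ a directed multigraph with $O_\alpha(k)$ vertices, all out-degrees $q$, and edge labels in $\F_2^k$, such that
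\[
\big|\E_W(-1)^{x\cdot g(W)}\big|\le\mu^t\quad\text{for all }x\ne0\text{ and }t\ge1.
\]
Here $W$ is a uniformly random walk with $t$ edges, and $g(W)$ is the sum of its labels.
\end{lemma}

\begin{proof}
Fix an integer $s\ge3$ with $2s/(s-2)<2+\alpha$, and a small constant $\lambda>0$. We use three standard objects.
\begin{itemize}
\item By \cite{naor93}, one can construct vectors $(g_y)_{y\in Y}$ in $\F_2^k$ with $|Y|=O(k)$ and $|\E_y(-1)^{x\cdot g_y}|\le\lambda^s/3$ for all $x\ne0$. Starting from a smaller bias and appending $O(\sqrt k)$ zero vectors, we may assume that $|Y|$ is a square.
\item A power of the Margulis expander \cite[Section 8]{hoory06} gives permutations $(\pi_u)_{u\in U}$ of $Y$ whose average $X$ has norm at most $\lambda^s/3$ on functions of mean zero. Here $U$ is a binary vector space of dimension $O(s\log(1/\lambda))$.
\item By Hoeffding's inequality, there is a multiset $H$ in $U^s$ of size $O_s(\lambda^{-2}\log(1/\lambda))$ on which all nontrivial characters have mean at most $\lambda$ in absolute value. It does not depend on $k$.
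\end{itemize}

The vertex set is $Y\times U^s$. For each $(h_1,\dots,h_s)\in H^s$, an edge leaves $(y,u)$. Its label and endpoint are found by starting from the label $0$ and doing the following for $i=1,\dots,s$: replace $u$ by $u+h_i$, add $g_y$ to the label, and replace $y$ by $\pi_{u_i}(y)$. Thus $q=|H|^s$.

Fix $x\ne0$. In this proof, products are compositions of operators on functions on $Y\times U^s$. Let $P$ be multiplication by $(-1)^{x\cdot g_y}$, let $J$ be averaging over $u$, and put
\begin{align*}
(AF)(y,u)&=\E_{h\in H}F(y,u+h),\\
(M_iF)(y,u)&=(-1)^{x\cdot g_y}F(\pi_{u_i}(y),u).
\end{align*}
The signed transition operator of the graph is $T=AM_1AM_2\cdots AM_s$, and it suffices to prove $\|T\|\le\mu$. Each $M_i$ is orthogonal, and $A=J+E$ with $\|E\|\le\lambda$.

Expand each factor $A$ in $T$. The term without $J$ has norm at most $\lambda^s$. Group the other terms by the first and the last positions $i\le j$ at which $J$ is chosen. If $j\le i+1$, the group has norm at most $\lambda^{s-2}$. If $j\ge i+2$, the group has the factor
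\[
JM_iAM_{i+1}\cdots AM_{j-1}J=(PX)^{j-i}J,
\]
and its other factors have norm at most $1$. The equality holds because the steps use different components of a uniform $u$, and these remain independent and uniform after any fixed shifts. Splitting $X$ into its projection onto the constants and a remainder gives $\|XPX\|\le\lambda^s$. So this group has norm at most $\lambda^s$.

Altogether, $\|T\|\le s^2\lambda^{s-2}$, and we take this number as $\mu$. As $\lambda\to0$, we have $\log q/\log(1/\mu)\le2s/(s-2)+o(1)$. A small enough $\lambda$ completes the proof.
\end{proof}

A long walk is a concatenation of short ones. This fact underlies the code cascades that were used for decoding in \cite{jeronimo20}. Here it provides the two layers.

\begin{theorem}\label{thm:explicit}
Fix $\ell\ge1$ and $\alpha>0$. There is $c>0$ such that for all $\delta$, all $0<\eps\le1/8$ and all large $k$, a linear $(\ell,\delta,\eps)$-code of dimension $k$ and rate at least
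\[
c\,\eps^\alpha\min\{\eps^2,\ \eps^{1+1/\ell}/\delta\}
\]
can be constructed deterministically in time polynomial in its length.
\end{theorem}

\begin{proof}
The implied constants in this proof depend only on $\ell$ and $\alpha$. Take the graph of Lemma~\ref{lem:walk}. Let $t$ be the least integer with $\mu^{\ell t}\le\eps/2$, and put $\theta=\mu^t=\Theta(\eps^{1/\ell})$. The hubs are the vectors $g(W)$ for all walks with $t$ edges. The leaves are the vectors $g(W)$ for all walks with $\ell t$ edges, so each leaf is a sum of $\ell$ hubs. The numbers of hubs and leaves are
\[
m=O(k\theta^{-2-\alpha})\quad\text{and}\quad N=O(k\eps^{-2-\alpha}).
\]
Repeat each hub $\delta$ times and each leaf $w=\lceil2\delta m\theta/(\eps N)\rceil$ times. The sign sum of any $x\ne0$ is at most $\delta m\theta+wN\eps/2\le\eps wN$, as required. Since $\eps=O(\theta)$, the length is at most
\[
\delta m+N+\frac{2\delta m\theta}{\eps}=O\big(k\eps^{-2-\alpha}+k\delta\eps^{-1-(1+\alpha)/\ell}\big).\qedhere
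\]
\end{proof}

\section{Tradeoff between the local and global distances}\label{sec:tradeoff}

We can now put the bounds of the two previous sections together.

\begin{theorem}\label{thm:main}
Let $\ell\ge1$, $\delta\ge2$ and $0<\eps\le1/8$. Let $L=\log(1/\eps)$ and $B=\min\{\eps^2,\ell\eps^{1+1/\ell}/\delta\}$. Then,
\[
\frac{B}{128\min\{\ell,L\}}\le\Rlin(\ell,\delta,\eps)\le2^{10}BL,
\]
and, without linearity,
\[
\Rate(\ell,\delta,\eps)\le2^{13+\min\{\ell/2,\,L/\ell\}}BL.
\]
\end{theorem}

\begin{proof}
Theorem~\ref{thm:random} with $w=1$ and $\eta=1/4$ gives $\Rlin\ge B/(32\ell)$. This proves the lower bound if $\ell<4L$. If $\ell\ge4L$, Proposition~\ref{prop:large} gives $\Rlin\ge B/32$.

By Theorem~\ref{thm:converse}, the asymptotic rate is at most $128\ell\tau\eps L/\delta$. For linear codes, we have $\tau\le8\eps^{1/\ell}$. For arbitrary codes, we have both $\tau\le2^{6+\ell/2}\eps^{1/\ell}$ and $\tau\le1=2^{L/\ell}\eps^{1/\ell}$. This gives the two upper bounds with $\ell\eps^{1+1/\ell}/\delta$ in place of $B$.

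Finally, every singleton is a $(1,1)$-repair set. With these local parameters, Theorem~\ref{thm:converse} bounds the rate by $2^{10}\eps^2L$ for linear codes and by $2^{13}\eps^2L$ for all codes.
\end{proof}

Since $\min\{\ell/2,L/\ell\}\le\sqrt{L/2}$, both rates equal $B\eps^{o(1)}$ as $\eps\to0$, uniformly in $\ell$ and $\delta$. For fixed $\ell$, the upper and lower bounds are a factor $O_\ell(L)$ apart. Repeating every symbol of an arbitrary code twice gives dimension-locality $(\ell,2)$. Removing this factor would therefore determine the order of the optimal rate of ordinary binary codes.

As a first consequence, we find how many local erasures can be tolerated at the GV rate, which is $(1+o(1))\eps^2/(2\ln2)$.

\begin{corollary}
Fix $\ell\ge2$, let $\eps\to0$, and let $\delta$ depend on $\eps$.
\begin{enumerate}
\item If $\delta\eps^{1-1/\ell}\to0$, then $\Rlin\ge(1-o(1))\eps^2/(2\ln2)$.
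\item If $\delta\eps^{1-1/\ell}/L\to\infty$, then $\Rate=o(\eps^2)$.
\end{enumerate}
\end{corollary}

\begin{proof}
For 1), apply Theorem~\ref{thm:random} with $w=1$ and $\eta=(\delta\eps^{1-1/\ell})^{1/2}$. Then $\eta\to0$ and $(\eta\eps)^{1+1/\ell}/\delta\ge\eps^2$. Part 2) follows from Theorem~\ref{thm:main}.
\end{proof}

The same results tell us how much the repair sets need to overlap.

\begin{corollary}\label{cor:overlap}
Fix $\ell\ge1$. Let $\delta\ge2$, $\Delta\ge1$, $0<\eps\le1/8$, and
\[
B_\Delta=\min\Big\{\eps^2,\ \frac{\eps^{1+1/\ell}}{\delta},\ \frac{\Delta\eps^2}{\delta}\Big\}.
\]
The optimal asymptotic rate of $(\ell,\delta,\eps)$-codes with overlap at most $\Delta$, linear or not, lies between $\Omega_\ell(B_\Delta)$ and $O_\ell(B_\Delta L)$.
\end{corollary}

\begin{proof}
If $\Delta<2$, the lower bound is obtained by repeating each symbol of a linear GV code $\delta$ times. If $\Delta\ge2$, apply Theorem~\ref{thm:random} with $\eta=1/4$ and
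\[
w=\lceil\ell\delta/(\Delta-1)\rceil\le1+2\ell\delta/\Delta.
\]

For the upper bound, Theorem~\ref{thm:main} accounts for the first two terms. Regard each symbol as a function $C\to\F_2$, and put $M=2^{2^\ell}$. A repair set that contains a nonconstant symbol has size at least $\delta$. The cover thus has at most $\Delta n/\delta$ such sets, and each contains at most $M$ different functions. For large $n$, there are at most $2M\Delta n/\delta$ different functions in all.

Let $\delta'=\lceil\delta/(8M\Delta)\rceil$. The functions that occur fewer than $\delta'$ times account for at most $n/4$ symbols. Every other symbol lies in a $(1,\delta')$-repair set. By Theorem~\ref{thm:converse}, the asymptotic rate is $O(\eps^2L/\delta')=O_\ell(\Delta\eps^2L/\delta)$.
\end{proof}

We finish by comparing Theorem~\ref{thm:main} with the shortening bound of \cite[Theorem 1]{grezet19}, which extends the Cadambe--Mazumdar bound to dimension-locality. Let $\mathcal G=\sum_{i=0}^{\ell-1}\lceil\delta/2^i\rceil\le2\delta+\ell$. Let $\Rate_{\mathrm{opt}}(\eps)$ be the optimal asymptotic rate of binary linear codes of relative distance $(1-\eps)/2$. As $n\to\infty$, that bound becomes
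\begin{equation}\label{eq:short}
\Rlin\le\min_{0\le y\le\eps}\Big\{\frac{y\ell}{\mathcal G}+(1-y)\,\Rate_{\mathrm{opt}}\Big(\frac{\eps-y}{1-y}\Big)\Big\}.
\end{equation}
For $y\ge\eps/2$, the first term is at least $\eps\ell/(4\delta+2\ell)$. For $y\le\eps/2$, the second term is $\Omega(\eps^2)$ by the GV bound. Hence the right hand side of \eqref{eq:short} is $\Omega(\min\{\eps^2,\ell\eps/\delta\})$, even with the true function $\Rate_{\mathrm{opt}}$.

If $\delta\le2^\ell$, then $B\ge\frac12\min\{\eps^2,\ell\eps/\delta\}$, as one sees by treating $\eps\ge2^{-\ell}$ and $\eps<2^{-\ell}$ separately. In this range, our lower bound shows that the choices $y=0$ and $y=\eps$ in \eqref{eq:short} are tight up to logarithmic factors. For fixed $\ell$ and $\delta\ge1/\eps$, on the other hand, Theorem~\ref{thm:main} improves on \eqref{eq:short} by a factor $\Omega_\ell(\eps^{-1/\ell}/L)$.

\begin{example}
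Let $\ell=2$ and $\delta=\lceil1/\eps\rceil$. In the code of Theorem~\ref{thm:random}, the hubs are the vertices of a random multigraph, and each edge stores the sum of its two endpoints. The bound \eqref{eq:short} does not exclude a rate of order $\eps^2$. By Corollary~\ref{cor:overlap}, codes with disjoint repair sets have rate $O(\eps^3L)$. The optimal rate, for linear and nonlinear codes alike, lies between $\Omega(\eps^{5/2})$ and $O(\eps^{5/2}L)$.
\end{example}

\section{Conclusion}

For relative distance $(1-\eps)/2$ with $\eps\le1/8$, the optimal rate of long binary linear codes with dimension-locality $(\ell,\delta)$ is $\min\{\eps^2,\ell\eps^{1+1/\ell}/\delta\}$ up to logarithmic factors. For fixed $\ell$, nonlinear codes satisfy the same bounds, and explicit codes come within any fixed power of $\eps$ of them. The constants were not optimized, and Theorem~\ref{thm:converse} is not meant to compete with the known bounds for small parameters. Apart from the classical logarithmic gap, two factors in Theorem~\ref{thm:main} remain open when $\ell$ grows with $1/\eps$: the factor $\min\{\ell,L\}$ in the lower bound, and the factor $2^{\min\{\ell/2,L/\ell\}}$ for nonlinear codes.

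\end{document}
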